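# On the Cost of Evaluating Policies for Robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust POMDP, a policy is judged by its value under the worst dynamics that nature can choose. Belief-based and recurrent policies have too many memory states for this value to be computed directly, so it must be estimated by simulation. We determine, up to a polynomial, how much simulation is needed. Let $H$ be the effective horizon, $\rho$ the relative radius of the uncertainty sets, and $\Lambda=\rho^2H$. For models with at most $H$ successors per state-action pair, accuracy $\eta$ costs $(H\eta^{-\kappa})^{\Theta(1)}$ calls to the policy. Here $\kappa=1+\log H/\log(2/\Lambda)$ if $\Lambda\le1$, and $\kappa=\Lambda\log H/\log(2\Lambda)$ otherwise. For small $\Lambda$ we also find the exact exponent of $1/\eta$: if $\rho=H^{-a}$ with $a>1/2$, it tends to $\max\{2,\,2/(2a-1)\}$. The upper bounds come from two new evaluators whose cost does not depend on the agent's memory. The lower bounds hold in a model with one state and one uncertain coin.

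## 1 Introduction

Robust partially observable Markov decision processes (RPOMDPs) [2] describe an agent that sees only part of its environment and does not know its dynamics exactly. The quality of a policy is its value against *nature*, an adversary that picks the dynamics from a given set. Any comparison of RPOMDP solvers depends on computing this value.

Krale et al. [1] reduce the computation to solving a *nature MDP*, whose states include the agent's memory. For a small finite-state controller, this MDP can be solved directly [3]. For a belief-based policy, it can only be simulated. Krale et al. apply Monte Carlo tree search, find it inaccurate on some larger benchmarks, and suggest developing approximations specific to the nature MDP.

How efficient can such an approximation be? Without uncertainty, $O(\eta^{-2})$ rollouts evaluate any policy to accuracy $\eta$. With uncertainty, the guarantees of general-purpose planners are exponential in the horizon, however small the uncertainty is. We determine the cost over the whole range between these cases.

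**(1) We characterize the cost of robust evaluation (Section 3).** Our upper and lower bounds on the logarithm of the cost match up to universal constants. The Monte Carlo exponent $2$ persists up to radius about $1/H$, and the cost stops being polynomial at radius about $1/\sqrt H$.

**(2) We give two evaluators that attain this cost (Section 4).** The first treats nature as a perturbation of the nominal model. The second raises a lower bound on the robust value using risk-sensitive rollouts.

**(3) We construct policies that are hard for every evaluator (Section 5).** These policies run a hidden random walk that nature can steer, but whose exploitability is invisible in its low-order moments. Nesting such walks multiplies the cost.

## 2 Preliminaries: Robust POMDPs and Black-Box Policies

We write $\Delta(Y)$ for the distributions on $Y$, and $A\lesssim B$ if $A\le CB$ for a universal constant $C$. Logarithms are natural unless a base is shown.

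**Definition 1 (RPOMDP).** An RPOMDP consists of finite sets $S$, $A$, $\Omega$ of states, actions and observations, rewards $R\colon S\times A\to[0,1]$, an initial distribution $b_0$, a discount factor $\gamma$, and a nonempty compact convex set $U_{s,a}\subseteq\Delta(S\times\Omega)$ for each pair $(s,a)$.

It has *radius* $\rho$ and *branching* $d$ if each pair has a nominal distribution $p_{s,a}$, supported on at most $d$ points, such that every $u\in U_{s,a}$ is supported on those points and
$$\sum_y \frac{(u(y)-p_{s,a}(y))^2}{p_{s,a}(y)}\le\rho^2 .$$

For example, replacing each probability $p$ of a POMDP by the interval $[(1-\rho)p,(1+\rho)p]$ gives radius $\rho$. Throughout, $\gamma\in[1/2,1)$, $\rho\in(0,1)$, $d\ge2$ and $\eta\in(0,1/4)$. We set
$$H=\frac1{1-\gamma},\qquad \Lambda=\rho^2H .$$

**Policies.** Following [1], an agent policy $\pi=\langle\sigma,\tau\rangle$ has a memory space $X$, which we take to be countable, and an initial memory $x_0$. It chooses $a\sim\sigma(x)$ and updates its memory to $x'\sim\tau(x,a,o)$. A nature policy $\theta$ sees the states, memories and actions, and picks an element of $U_{s,a}$ anew at each step.

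**Objective.** We want the normalized robust value
$$J(\pi)=(1-\gamma)\inf_\theta\mathbb E_{\pi,\theta}\sum_{t\ge0}\gamma^tR(s_t,a_t)\in[0,1].$$

**Definition 2 (Cost).** An *evaluator* knows the RPOMDP. It may call $\sigma$ and $\tau$ at $x_0$ and at any memory state returned earlier, each time with fresh randomness. Memory states are returned as opaque handles. The *cost* $N=N(\eta,\rho,\gamma,d)$ is the least $n$ with the following property. Every RPOMDP with these parameters has an evaluator that makes at most $n$ calls and, for every $\pi$, estimates $J(\pi)$ within $\eta$ with probability at least $2/3$.

**The nature MDP.** Its states are triples $z=(s,x,a)$, and we write $R(z)$, $U_z$ and $p_z$ accordingly. Given $y=(s',o)$, let $K(\cdot\mid z,y)$ be the law of $(s',x',a')$, where $x'\sim\tau(x,a,o)$ and $a'\sim\sigma(x')$. A sample costs two calls. For bounded $W$, let $K_zW$ be the vector of means of $W$ under $K(\cdot\mid z,y)$, indexed by $y\in\operatorname{supp}p_z$.

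By robust dynamic programming [4; 1, Section 4], $J(\pi)=\mu_0V$. Here $\mu_0$ is the law of the initial triple, $\mu W$ denotes the mean of $W$ under $\mu$, and $V$ is the fixed point of the monotone $\gamma$-contraction
$$BW(z)=(1-\gamma)R(z)+\gamma\min_{u\in U_z}u\cdot K_zW. \tag{1}$$

## 3 The Cost of Robust Evaluation

Define
$$\kappa^*=\begin{cases}1+\dfrac{\log(dH)}{\log(2/\Lambda)}&\text{if }\Lambda\le1,\\[3mm]\dfrac{\Lambda\log(dH)}{\log(2\Lambda)}&\text{if }\Lambda>1.\end{cases}$$

**Theorem 1.** *For all parameters,*
$$\log N\lesssim\log H+\kappa^*\log(1/\eta).$$
*There is a universal $c_0>0$ such that, whenever $d\le H$ or $\eta\le c_0\min\{1,\Lambda\}$, also*
$$\log N\gtrsim\log H+\kappa^*\log(1/\eta).$$

For small $\Lambda$, we can remove the constant factor from the exponent.

**Theorem 2.** *Fix $d$. As $\Lambda\to0$, uniformly in $H$, both the lower and the upper limit of $\log N/\log(1/\eta)$ for $\eta\to0$ equal*
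$$(1+o(1))\max\Big\{2,\ \frac{2\log H}{\log(1/\Lambda)}\Big\}.$$

Both theorems are proved in Appendix C from the results of Sections 4 and 5. For fixed $d$ and $a$, with $\rho=H^{-a}$ and $H\to\infty$, they give four regimes.

| Radius $\rho=H^{-a}$ | Exponent of $1/\eta$ | Cost in $H$ and $1/\eta$ |
|---|---|---|
| $a\ge1$ | $2+o(1)$ | polynomial, with the Monte Carlo exponent |
| $1/2<a<1$ | $2/(2a-1)+o(1)$ | polynomial |
| $a=1/2$ | $\Theta(\log H)$ | quasi-polynomial |
| $0<a<1/2$ | $\Theta\big(H^{1-2a}/(1-2a)\big)$ | exponential in $H^{1-2a}$ |

To see where $\kappa^*$ comes from, consider a sum of $H$ random steps. Nature can shift it by $\rho H$, which is $\sqrt\Lambda$ standard deviations. An evaluator may need about $H$ samples to find out whether a policy permits such a shift. The outcome of one walk can determine whether the next walk permits one, so these costs multiply.

If $\Lambda<1$, each level of nesting shrinks the effect on the value by $\sqrt\Lambda$. If $\Lambda>1$, a walk of length about $H\log\Lambda/\Lambda$ passes the effect on almost without loss, and $\Lambda/\log\Lambda$ levels fit into one horizon.

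## 4 Evaluating Policies with Few Calls

Both evaluators estimate $\mu V$ for any distribution $\mu$ that can be sampled with at most two calls. Every recursive invocation uses fresh randomness.

### 4.1 Small uncertainty

Let $PW(z)=p_z\cdot K_zW$ be the nominal kernel. Let $G=(1-\gamma)\sum_{t\ge0}\gamma^tP^t$, so that a sample from $G$ is the endpoint of a nominal rollout of geometric length. Put
$$g_z(v)=\min_{u\in U_z}(u-p_z)\cdot v,\qquad F(z)=R(z)+\gamma H\,g_z(K_zV).$$
Equation (1) becomes $V=(1-\gamma)F+\gamma PV$, that is, $V=GF$.

Assume $\Lambda\le1/64$, and let $j=\lfloor\log_2(1/(4\sqrt\Lambda))\rfloor\ge1$. We define random estimates $F_n(z)$ of $F(z)$ and $T_n(\mu)$ of $\mu V$.

- Set $F_{-1}=0$, and $F_n=R$ for $0\le n<j$.
- For $n\ge j$, set $F_n(z)=R(z)+\gamma H\,g_z(\hat q)$, where $\hat q(y)=T_{n-j}(K(\cdot\mid z,y))$.
- Let $T_n(\mu)$ be the sum over $l=0,\dots,n$ of the average of $m_{n-l}$ independent samples of $F_l(z')-F_{l-1}(z')$. Here $z'\sim\mu G$ and $m_i=\lceil H\rceil4^i(i+1)^2$.

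**Theorem 3.** *If $\Lambda\le1/64$, then for every $\delta\in(0,1]$,*
$$N\lesssim \frac{H^2}{\delta^3}\Big(\frac{16}{\eta}\Big)^{k},\qquad k=\max\Big\{2+\log_2(1+\delta),\ \frac{\log_2(128\,dH/\delta^3)}{j}\Big\}.$$

The proof is in Appendix A.1. Nature profits only from differences between successor values, and the squares of these differences have a bounded sum along a rollout. The equation for $F$ therefore contracts by $\sqrt\Lambda$ in mean square, even when $\rho H$ is large.

### 4.2 Large uncertainty

Set
$$M=256\max\{1,\Lambda\},\qquad \alpha=\frac{\log M}{2M},\qquad D_n=2(1-\alpha)^n,\qquad \beta_n=\frac{D_n}{M}.$$
We define random increments $\psi_n(z)$, and through them deterministic functions
$$W_n=-\tfrac12+\sum_{l<n}\mathbb E\psi_l .$$
An unbiased estimate $T_n(\mu)$ of $\mu W_n$ replaces each $\mu\,\mathbb E\psi_l$ by the average of $m_{n-l}$ independent samples of $\psi_l(z')$ with $z'\sim\mu$. In this subsection,
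$$m_i=\big\lceil(8dHM)^2\alpha^{-1}(1-\alpha)^{-3i}\big\rceil .$$

A *level-$n$ rollout* does the following at each state $z$ that it visits.

1. Use $T_n$ to obtain estimates $\hat w$ of $W_n(z)$ and $\hat q$ of $K_zW_n$.
2. Let $\hat u\in U_z$ minimize
$$\hat A(u)=(1-\gamma)R(z)+\gamma\,u\cdot\hat q+\beta_n\big(\mathrm{KL}(u\|p_z)-\rho^2\big)-\hat w .$$
Record the residual $\hat c=\max\{0,\hat A(\hat u)\}$.
3. Stop with probability $1-\gamma$. Otherwise draw $y\sim\hat u$ and move to $z'\sim K(\cdot\mid z,y)$.

The rollout returns $\exp(-\sum\hat c/\beta_n)$, where the sum runs over all recorded residuals. Let $\hat Z$ be the average of $\lceil(4HM)^2\rceil$ independent level-$n$ rollouts from $z$, and set
$$\psi_n(z)=-\beta_n\log\frac{M\hat Z+1}{M+1}-\beta_n .$$

**Theorem 4.** *For all $n$, we have $V-D_n\le W_n\le V$. Moreover,*
$$\log N\lesssim\frac{M}{\log M}\,\log(dH)\log(1/\eta).$$

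The proof is in Appendix A.2. The entropy term ensures that the update remains a lower bound against every nature policy, although the rollouts follow only one. At a state whose error is close to the maximum $D_n$, the mean rollout return is $O(1/M)$. The update there is therefore about $\beta_n\log M$. This logarithmic gain makes the bound tight.

**Remark 1.** Both evaluators also yield near-best responses. At each step, estimate each entry of $K_zV$ with root-mean-square error $\eta/(2dH)$ and choose $u$ greedily. This loses at most $\eta/H$ per step in expectation, and hence at most $\eta$ in total.

## 5 Policies That Are Hard to Evaluate

**The model.** Let $r\le d/2$ and $\emptyset\ne\mathcal C\subseteq\{\pm1\}^r$. The model has one state, actions $0$ and $1$, and reward equal to the action. Observations are pairs $(i,\varepsilon)\in\{1,\dots,r\}\times\{\pm1\}$. Nature picks $c\in\operatorname{conv}\mathcal C$, and $(i,\varepsilon)$ then has probability $(1-\rho c_i\varepsilon)/(2r)$.

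This model has radius $\rho$ and branching $d$, and all its observation probabilities are positive. For $r=1$ we always take $\mathcal C=\{\pm1\}$, which is a single coin with an interval probability.

**Definition 3 (Block).** A *block* of length $L$ is given by finitely supported laws $\nu_0,\nu_1$ on $[-1,1]^r$ and *links* $f_0,f_1\colon\mathbb R\to[0,1]$. In a block of type $b\in\{0,1\}$, the agent plays action $0$ for $L+1$ steps and updates its memory as follows.

- After the first observation, it sets $\xi=0$ and draws $w\sim\nu_b$.
- After each later observation $(i,\varepsilon)$, it adds $\varepsilon w_i$ to $\xi$ and draws a fresh $w\sim\nu_b$.
- In the last update, it draws a *label* $b'\sim\mathrm{Bernoulli}(f_b(\xi))$ in place of $w$.

Let $v_b$ be the least probability of label $1$ that nature can enforce. The *gap* of the block is $v_1-v_0$.

The policy $\pi_{0,b}$ plays action $b$ forever. The policy $\pi_{n,b}$ runs a block of type $b$ and then continues as $\pi_{n-1,b'}$. Its memory is finite. If the gap is positive, induction gives
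$$J(\pi_{n,1})-J(\pi_{n,0})=\big(\gamma^{L+1}(v_1-v_0)\big)^n. \tag{2}$$

To describe what an evaluator sees, sample all outcomes of $\tau$ in advance. Each memory state then has infinitely many independent children for each input to $\tau$, and a block becomes a random tree with labelled leaves. We call the block *$q$-hidden* if, for every algorithm that adaptively queries at most $q$ labels, the answers under types $0$ and $1$ have total variation distance at most $1/q$. We call this distance the *advantage*.

Write $\lambda=\rho\sqrt L$. Nature's influence on the walk is measured by
$$\Gamma_b=\mathbb E_{w\sim\nu_b}\max_{c\in\mathcal C}\frac{c\cdot w}{r},\qquad\Gamma=\Gamma_0-\Gamma_1 .$$
A *Gaussian link* is a choice $f_0(\xi)=f_1(\xi)=\Phi(\omega\xi/\sqrt L+t)$, where $\omega\in(0,1]$, $t\in\mathbb R$, and $\Phi$ is the standard normal distribution function.

**Lemma 1.** *Let $\Gamma>0$.*

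*(a) If $\lambda\le1$, some Gaussian link gives gap at least $\Gamma^{3/2}\lambda/25$.*

*(b) For every $\lambda$, some Gaussian link gives gap at least $1-2e^{-\lambda^2\Gamma^2/16}$.*

We use three blocks.

**MOMENT($k$).** Let $r=1$ and $k\ge12$. The functions $w,1,w^2,w^4,\dots,w^{2k}$ are linearly independent on $[0,1]$. Hence some finitely supported signed measure annihilates all of them except $w$. Normalize its positive and negative parts and attach a fair random sign to each. This gives laws $\nu_0,\nu_1$ with equal moments of all orders below $k$ and different values of $\mathbb E|w|$. We order them so that $\Gamma>0$, and note that $\Gamma$ depends only on $k$.

**CODE.** Let $r=\lfloor d/2\rfloor$ and $q=\lfloor\sqrt r\rfloor$. Let $\nu_0$ be a law of $r$ fair signs that are $q$-wise independent, with support $\mathcal C$ of size at most $(2r)^q$. Random polynomials of degree below $q$ over a binary field give such a law. Let $\nu_1$ be uniform on $\{\pm1\}^r$. Then $\Gamma_0=1$, and the maximal inequality for sub-Gaussian variables gives $\Gamma_1\le\sqrt{2q\log(2r)/r}$. Thus $\Gamma\ge1/2$ once $d$ exceeds a universal constant.

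**NEEDLE.** Let $r=1$, and let $\nu_0=\nu_1$ be uniform on $\{\pm1\}$. Let $f_1=1$, and let $f_0$ be the indicator of $\xi>-\rho L/2$.

**Lemma 2.** *The following hold whenever the stated integers are positive.*

*(a) With any Gaussian link, MOMENT($k$) is $\lfloor L^{1-6/k}/4\rfloor$-hidden.*

*(b) With any Gaussian link, CODE is $\lfloor\sqrt r\rfloor$-hidden.*

*(c) NEEDLE is $\lfloor e^{\lambda^2/16}\rfloor$-hidden and has gap at least $1-e^{-\lambda^2/8}$.*

**Lemma 3.** *Suppose a block is $q$-hidden with $q\ge2$, and $\gamma^{L+1}(v_1-v_0)\ge e^{-\ell}$ with $\ell>0$. Then*
$$\log(3N)\ge\Big(\frac{\log(1/(2\eta))}{\ell}-1\Big)\log\frac q2 .$$

The three lemmas are proved in Appendix B.

**Remark 2.** Showing the evaluator the names of the returned memory states does not help it. Give each memory state of $\pi_{n,b}$ many randomly assigned names, and let $\tau$ return one of them uniformly. Names then carry no information until one repeats, which can be made arbitrarily unlikely.

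## 6 Related Work

**Evaluation and planning.** The nature MDP is due to Krale et al. [1] and extends the evaluation of finite-state controllers in [3]. Sparse sampling [5] and its refinement in [9] estimate the value of an MDP at one state, with worst-case cost exponential in the horizon. A recent planner for continuous RPOMDPs also builds on sparse sampling [7].

The closest upper bound is that of Beck et al. [6]. They obtain cost polynomial in $1/\eta$ for discounted MDPs with finitely many actions. Their exponent does not improve when the actions have nearly the same transitions, as nature's actions do, and they give no matching lower bound. Two recent preprints [21, 22] also study non-robust values at a single state. Li et al. [8] obtain $\tilde O(\eta^{-2})$ samples for robust evaluation using function approximation. We make no assumption on the value function.

**Algorithmic techniques.** Section 4.1 uses multilevel Monte Carlo [10] and multilevel Picard iteration [6, 11]. Its contraction estimate is a discrete analogue of the classical one for backward stochastic differential equations [12]. For semilinear PDEs, derivative formulas yield gradient estimates at little extra cost [11]. A black-box policy has no such formula, and Theorem 2 quantifies the resulting cost. Section 4.2 uses the exponential transform of linearly solvable control [13] and the Pythagorean inequality for information projections [14].

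**Lower-bound techniques.** Matching moments while separating $\mathbb E|w|$ comes from the estimation of nonsmooth functionals [15, 16]. The proof of Lemma 3 combines the coupling of Maurer, Pietrzak and Renner [17] with composition by bias per query, an idea developed by Ben-David et al. [18].

Our one-coin model is a Santha–Vazirani source [19]. Efficient tampering attacks on such sources guarantee some bias in a black-box function [20]. Evaluation requires the optimal bias.

## 7 Conclusion & Discussion

We have determined the cost of black-box policy evaluation in RPOMDPs up to a polynomial, and its exponent up to a factor $1+o(1)$ when $\Lambda\to0$. For bounded branching and growing $H$, the cost is polynomial in $H$ and $1/\eta$ exactly when $\rho\le H^{-1/2-\Omega(1)}$.

**Limitations.** We count calls to the policy and treat the convex programs over $U_z$ as solved exactly. The constants are not optimized, and the evaluators have not been tested empirically. The lower bounds concern the worst policy and do not exclude faster methods that inspect a structured policy. The dependence on large $d$ is shown to be necessary for general convex sets, but not for intervals.

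**Practical recommendations.** Benchmarks should report $\rho^2/(1-\gamma)$ together with their size. For example, relative intervals of $50\%$ with $\gamma=0.95$, as in [1], give $\Lambda=5$, which lies above the transition. A small state space does not by itself make evaluation reliable, since our hard instances have one state.

## A Evaluating Policies with Few Calls

Each proof gives an estimator with failure probability at most $1/6$ and a bound on its expected number of calls. Aborting at six times that bound gives an evaluator in the sense of Definition 2.

### A.1 Proof of Theorem 3

For a possibly random function $\phi$, define the seminorm
$$\|\phi\|^2=\sup_zG(\mathbb E\phi^2)(z).$$
If $z'\sim\mu G$ is independent of $\phi$, then $\mathbb E\phi(z')^2\le\|\phi\|^2$. Since $u-p_z$ sums to zero, Cauchy–Schwarz gives
$$|g_z(v)-g_z(v')|^2\le\rho^2\operatorname{Var}_{p_z}(v-v'). \tag{3}$$

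**Lemma 4.** *Let $\phi$ be bounded and deterministic, and put $Q(z)=\operatorname{Var}_{p_z}(K_zG\phi)$. Then $GQ\le\|\phi\|^2/(\gamma H)$.*

*Proof.* Let $W=G\phi$, so that $W=(1-\gamma)\phi+\gamma PW$. By Jensen's inequality,
$$Q\le P(W^2)-(PW)^2\qquad\text{and}\qquad W^2\le(1-\gamma)\phi^2+\gamma(PW)^2 .$$
Together these give $\gamma Q\le(1-\gamma)\phi^2-(I-\gamma P)W^2$. Apply $G$ and use $G(I-\gamma P)=(1-\gamma)I$ to obtain $\gamma GQ\le(1-\gamma)G\phi^2$. ∎

**Accuracy.** We show by induction that $\|F_n-F\|\le2^{-n}$ for all $n\ge0$.

Since $V=GF$, inequality (3) and Lemma 4 give
$$\|F-R\|\le\sqrt\Lambda\,\|F\|\le\sqrt\Lambda\,(1+\|F-R\|).$$
Hence $\|F-R\|\le2\sqrt\Lambda\le2^{-j}$, which covers $n<j$.

Now assume the claim for all indices up to $n$. We prove it for $n+j$. For $0\le l\le n$ we have $\|F_l-F_{l-1}\|\le3\cdot2^{-l}$. Therefore
$$\mathbb ET_n(\mu)=\mu G(\mathbb EF_n),\qquad \operatorname{Var}T_n(\mu)\le\sum_{l=0}^n\frac{9\cdot4^{-l}}{m_{n-l}}\le\frac{15\cdot4^{-n}}{H}. \tag{4}$$
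Let $\hat q$ be the vector used by $F_{n+j}(z)$. Splitting $\hat q-K_zV$ into its mean and centered noise gives
$$\mathbb E\operatorname{Var}_{p_z}(\hat q-K_zV)\le\operatorname{Var}_{p_z}\big(K_zG(\mathbb EF_n-F)\big)+\frac{15\cdot4^{-n}}{H}.$$
We also have $\|\mathbb EF_n-F\|\le2^{-n}$. By (3) and Lemma 4,
$$\|F_{n+j}-F\|^2\le\gamma^2H^2\rho^2\Big(\frac{4^{-n}}{\gamma H}+\frac{15\cdot4^{-n}}H\Big)\le16\Lambda\,4^{-n}\le4^{-(n+j)} .$$
This completes the induction.

The evaluator returns $T_n(\mu_0)$ with $n=\lceil\log_2(8/\eta)\rceil$. By (4), its mean squared error is at most $4^{-n}(1+15/H)\le\eta^2/6$.

**Cost.** Let $t_n$ be the supremum over $\mu$ of the expected number of calls made by $T_n(\mu)$, with $t_n=0$ for $n<0$. A sample from $\mu G$ takes at most $2H$ calls in expectation, so
$$t_n\le\sum_{i=0}^nm_i\,(2H+d\,t_{n-i-j}+d\,t_{n-i-j-1}).$$
Put $\Sigma=32H/\delta^3$. Since $2^k\ge4(1+\delta)$,
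$$\sum_{i\ge0}m_i2^{-ki}\le4H(1+1/\delta)^3\le\Sigma .$$
The definition of $k$ also gives $2^{kj}\ge4d\Sigma$. If $t_l\le4H\Sigma\,2^{kl}$ for all $l<n$, then
$$t_n\le2H\Sigma\,2^{kn}+2d\Sigma\cdot4H\Sigma\,2^{k(n-j)}\le4H\Sigma\,2^{kn}.$$
This bound thus holds for all $n$, and $2^n\le16/\eta$ proves the theorem. ∎

### A.2 Proof of Theorem 4

Define the regularized operator
$$B_\beta W(z)=(1-\gamma)R(z)+\min_{u\in U_z}\big[\gamma\,u\cdot K_zW+\beta(\mathrm{KL}(u\|p_z)-\rho^2)\big].$$
On $U_z$ we have $0\le\mathrm{KL}(u\|p_z)\le\log(1+\rho^2)\le\rho^2$. Thus $B_\beta W\le BW$, and $B_\beta W$ increases as $\beta$ decreases. We prove by induction that
$$W_n\le B_{\beta_n}W_n\qquad\text{and}\qquad V-W_n\le D_n. \tag{5}$$
The first inequality implies $W_n\le BW_n$, and hence $W_n\le V$.

For $n=0$, we have $V-W_0\le3/2$ and
$$B_{\beta_0}W_0\ge-\gamma/2-2(1-\gamma)\Lambda/M\ge-1/2 .$$
Assume (5) for $n$. We drop the index $n$ and put $\epsilon=1/(4H)$.

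**Step 1: one step of a rollout.** Since $|\psi_l|\le\beta_l\log(M+1)\le D_l$,
$$\operatorname{Var}T_n(\mu)\le\sum_{l<n}\frac{D_l^2}{m_{n-l}}\le\Big(\frac{D}{8dHM}\Big)^2. \tag{6}$$
The error $E=|\hat w-W(z)|+\|\hat q-K_zW\|_\infty$ involves at most $2d$ estimates, so $\mathbb EE\le\epsilon\beta$.

Let $A(u)$ be $\hat A(u)$ with $W(z)$ and $K_zW$ in place of their estimates. Then $|A-\hat A|\le E$, and $A\ge0$ by (5). In particular, $\hat A(\hat u)\le\hat c\le\hat A(\hat u)+E$.

Up to an additive constant, $\hat A(u)=\beta\,\mathrm{KL}(u\|\tilde p)$, where $\tilde p\propto p_ze^{-\gamma\hat q/\beta}$. By [14], a minimizer $\hat u$ of $\mathrm{KL}(\cdot\|\tilde p)$ over a convex set satisfies
$$\mathrm{KL}(u\|\tilde p)\ge\mathrm{KL}(u\|\hat u)+\mathrm{KL}(\hat u\|\tilde p)$$
for every $u$ in that set. Consequently, for all $u\in U_z$,
$$A(u)\ge\hat c+\beta\,\mathrm{KL}(u\|\hat u)-2E,\qquad\text{and}\qquad A(\hat u)\le\hat c+E. \tag{7}$$

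Let $Z(z)$ be the mean return of a rollout from $z$. It is the fixed point of
$$\mathcal L\chi(z)=\mathbb E\big[e^{-\hat c/\beta}(1-\gamma+\gamma\,\hat u\cdot K_z\chi)\big].$$
The operator $\mathcal L$ is an affine, monotone $\gamma$-contraction with $\mathcal L1\le1$. Put
$$\tilde Z=\frac{MZ+1}{M+1},\qquad h=-\beta\log\tilde Z .$$
Since $\tilde Z$ is a convex combination of $Z$ and $1$, we have $\mathcal L\tilde Z\le\tilde Z$.

**Step 2: adding $h$ nearly preserves the first inequality of (5).** Fix $u\in U_z$. The Gibbs variational inequality, followed by Jensen's inequality, gives
$$\beta\,\mathrm{KL}(u\|\hat u)+\gamma\,u\cdot K_zh\ \ge\ -\beta\log\big(\hat u\cdot e^{-\gamma K_zh/\beta}\big)\ \ge\ -\beta\log\big(1-\gamma+\gamma\,\hat u\cdot K_z\tilde Z\big).$$
Combining this with (7),
$$A(u)+\gamma\,u\cdot K_zh\ge-\beta\log\big[e^{-\hat c/\beta}(1-\gamma+\gamma\,\hat u\cdot K_z\tilde Z)\big]-2E .$$
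The left side is deterministic. By convexity of $-\log$, the mean of the right side is at least
$$-\beta\log\mathcal L\tilde Z(z)-2\epsilon\beta\ \ge\ h(z)-2\epsilon\beta .$$
Minimizing over $u$ yields
$$B_\beta(W+h)\ge W+h-2\epsilon\beta. \tag{8}$$

**Step 3: adding $h$ reduces the error.** Write $V-W=\beta(M-s)$, so that $0\le s\le M$. Equation (1) and the second inequality of (7) give
$$(V-W)(z)\le\hat c+E+\beta\rho^2+\gamma\,\hat u\cdot K_z(V-W).$$
With $t=\hat c/\beta$, this reads
$$\gamma\,\hat u\cdot K_zs\le s(z)+t+E/\beta+\rho^2-(1-\gamma)M .$$

Let $\chi=2(s+2)/M$. We have $\rho^2\le(1-\gamma)M/2$. Also $e^{-t}(t+2\gamma)\le2\gamma$, because $2\gamma\ge1$. Hence
$$\mathcal L\chi(z)\le\frac2M\,\mathbb E\big[e^{-t}\big(s(z)+E/\beta+t+2\gamma\big)\big]\le\frac2M\big(s(z)+\epsilon+2\gamma\big)\le\chi(z).$$
Iterating $\mathcal L$ shows that $Z\le\chi$. Thus $\tilde Z\le(2s+5)/M\le5e^s/M$, and
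$$V-W-h=D-\beta s-h\le D-\beta\log(M/5). \tag{9}$$

**Step 4: the actual update.** The map $x\mapsto\log(Mx+1)$ is $M$-Lipschitz on $[0,1]$, and $\mathbb E|\hat Z-Z|\le\epsilon/M$. So $W_{n+1}$ is within $\epsilon\beta$ of $W+h-\beta$ at every state. By (8) and the identity $4\epsilon=1-\gamma$,
$$B_{\beta_{n+1}}W_{n+1}\ge B_\beta W_{n+1}\ge W+h-3\epsilon\beta-\gamma\beta\ge W_{n+1}.$$
By (9) and $M\ge256$,
$$V-W_{n+1}\le D-\beta\big(\log(M/5)-9/8\big)\le D-\tfrac12\beta\log M=D_{n+1}.$$
This proves (5).

**Step 5: cost.** A rollout visits $H$ states in expectation. We have $M\le256H$ and $(1-\alpha)^{-3}\le2$. The supremum $t_n$ of the expected number of calls of $T_n$ therefore satisfies
$$t_n\le\Sigma\sum_{l<n}2^{n-l}(1+t_l)$$
for some $1\le\Sigma\le(dH)^{O(1)}$. By induction, $1+t_n\le(8\Sigma)^n$.

The evaluator returns $T_n(\mu_0)$ with $n=\lceil\alpha^{-1}\log(4/\eta)\rceil$. Its bias is at most $D_n\le\eta/2$, and its standard deviation is at most $\eta/16$ by (6). Thus $\log N\lesssim n\log(dH)$, as claimed. ∎

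## B Policies That Are Hard to Evaluate

### B.1 Proof of Lemma 1

**(a)** Use the link $\Phi(\omega\xi/\sqrt L)$ with $\omega^2=\Gamma/20$. Fix a type $b$ and a nature policy. Let $w_t$ and $c_t$ be the agent's vector and nature's choice at the $t$-th move of the walk. Let $X_t$ be the value of $\omega\xi/\sqrt L$ after $t$ moves.

The process $X_t$ is a martingale of variance at most $\omega^2$ plus a drift of absolute value at most $\omega\lambda\le\omega$. Hence $\mathbb EX_t^2\le4\omega^2$.

Let $\Psi_t(x)$ be the mean of $\Phi(x+Y)$, where $Y$ is the sum of $L-t$ scaled moves under uniform observations. Then $\Psi_L=\Phi$, and $\Psi_0(0)=1/2$ by symmetry. Put $\phi_0=1/\sqrt{2\pi}$. Since $|\Phi'(x)-\phi_0|\le\phi_0x^2/2$,
$$|\Psi_t'(x)-\phi_0|\le\phi_0(x^2+\omega^2)/2 .$$

The vector $w_t$ is independent of $X_{t-1}$. With $\delta_i=\omega w_{t,i}/\sqrt L$, we therefore have
$$\mathbb E\Psi_t(X_t)-\mathbb E\Psi_{t-1}(X_{t-1})=-\frac\rho r\,\mathbb E\sum_ic_{t,i}\,\frac{\Psi_t(X_{t-1}+\delta_i)-\Psi_t(X_{t-1}-\delta_i)}2 .$$
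The last fraction equals $\delta_i\Psi_t'(x)$ for some $x$ with $|x|\le|X_{t-1}|+\omega$, and $\mathbb E(|X_{t-1}|+\omega)^2\le9\omega^2$. Summing over $t$ gives
$$\Big|\,\mathbb E\Phi(X_L)-\frac12+\phi_0\omega\lambda\cdot\frac1L\sum_{t=1}^L\mathbb E\frac{c_t\cdot w_t}r\Big|\le5\phi_0\omega^3\lambda .$$
The largest value of the average that nature can achieve is $\Gamma_b$. Hence
$$v_1-v_0\ge\phi_0\omega\lambda(\Gamma-10\omega^2)\ge\Gamma^{3/2}\lambda/25 .$$

**(b)** Use the link $\Phi(\xi/\sqrt L+\lambda(\Gamma_0+\Gamma_1)/2)$. Equivalently, the label is $1$ when
$$\xi/\sqrt L+Y>-\lambda(\Gamma_0+\Gamma_1)/2,$$
where $Y$ is an independent standard normal variable.

Condition each move on the history before its vector $w$ is drawn. In type $1$, the move has conditional mean at least $-\rho\Gamma_1$, whatever nature does. In type $0$, nature can make this mean equal to $-\rho\Gamma_0$.

Moves lie in $[-1,1]$. By Hoeffding's lemma, the martingale part of $\xi/\sqrt L$ plus $Y$ is sub-Gaussian with variance proxy $2$. It deviates by $\lambda\Gamma/2$ in a given direction with probability at most $e^{-\lambda^2\Gamma^2/16}$. This bounds both $1-v_1$ and $v_0$. ∎

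### B.2 Proof of Lemma 2

It suffices to consider deterministic algorithms that query exactly $q$ distinct leaves.

**(a)** The paths to the queried leaves contain at most $qL$ nodes that carry a value $w$. Number these nodes in order of first appearance, and assign them independent variables $w^{(1)},\dots,w^{(qL)}$. We change the laws of these variables from $\nu_0$ to $\nu_1$ one at a time.

Consider one such change, and condition on all variables except the changed one, $w$. Given the earlier answers, the next label is $1$ with probability $\Phi(\zeta+cw)$. Here $\zeta$ and $c$ are real numbers determined by those answers, and $|c|\le1/\sqrt L$. The probability $P_w(\mathbf a)$ of an answer sequence $\mathbf a$ is thus an entire function of $w$.

For real $x$ and $y$, the numbers $\Phi(x+iy)$ and $1-\Phi(x+iy)$ are the integrals of $\Phi'(\cdot+iy)$ over $(-\infty,x]$ and $[x,\infty)$. Since $|\Phi'(x+iy)|=\Phi'(x)e^{y^2/2}$,
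$$|\Phi(x+iy)|+|1-\Phi(x+iy)|\le e^{y^2/2}.$$
Summing over the answers from last to first gives
$$\sum_{\mathbf a}|P_w(\mathbf a)|\le e^{q|w|^2/(2L)}\qquad(w\in\mathbb C).$$

The probability of any event is therefore an entire function of $w$ that is bounded by $\sqrt e$ on the disc of radius $\sqrt{L/q}\ge2$. By Cauchy's estimate, its $m$-th Taylor coefficient has absolute value at most $\sqrt e\,(q/L)^{m/2}$.

The laws $\nu_0$ and $\nu_1$ are supported in $[-1,1]$ and agree on all moments of order below $k$. One change thus alters the probability of the event by at most
$$2\sqrt e\sum_{m\ge k}(q/L)^{m/2}\le7(q/L)^{k/2}.$$
Since $q\le L^{1-6/k}/4$, the total advantage is at most
$$7qL\,(q/L)^{k/2}\le7q\,2^{-k}L^{-2}\le1/q .$$

**(b)** The labels of any $q$ fixed leaves depend on at most $q$ coordinates of each vector $w$. Their joint law is therefore the same in both types. Every answer sequence has the same probability under both, so the advantage is zero.

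**(c)** Clearly $v_1=1$. By choosing $c=w$, nature gives $\xi$ mean $-\rho L$, so $v_0\le e^{-\lambda^2/8}$ by Hoeffding's inequality.

For the advantage, fix the $q$ leaves that the algorithm queries when all answers are $1$. In type $0$, the position at each of them is a sum of $L$ independent fair signs. Each therefore has label $0$ with probability at most $e^{-\lambda^2/8}$. The advantage is at most $qe^{-\lambda^2/8}\le1/q$. ∎

### B.3 Proof of Lemma 3

Consider two random labellings of a countable set of leaves, indexed by a type $b$. A *simulator* is a randomized procedure that answers label queries and may at some point *read* $b$. Its answers must have exactly the law of type $b$.

We call the pair *$\alpha$-leaky* if it has a simulator such that, for every randomized algorithm with a bounded number of queries,
$$\Pr[b\text{ is read}]\le\alpha\,\mathbb E[\#].$$
Here $\#$ counts the queries up to and including the one at which $b$ is first read, or all queries if it is never read. Neither side depends on $b$.

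**Step 1: a $q$-hidden block is $(2/q)$-leaky.** For a query sequence $\mathbf x$, let $P_b(\mathbf a\mid\mathbf x)$ be the probability that these leaves have labels $\mathbf a$. Put $m=\min\{P_0,P_1\}$. Then
$$\sum_{a'}m(\mathbf aa'\mid\mathbf xx')\le m(\mathbf a\mid\mathbf x).$$

While $b$ is unread, the simulator answers a new query $x'$ by $a'$ with probability $m(\mathbf aa'\mid\mathbf xx')/m(\mathbf a\mid\mathbf x)$. With the remaining probability it reads $b$. From then on, including for the current query, it answers $a'$ with probability proportional to $(P_b-m)(\mathbf aa'\mid\mathbf xx')$.

By induction, answers $\mathbf a$ occur with $b$ unread with probability $m(\mathbf a\mid\mathbf x)$, and with $b$ read with probability $(P_b-m)(\mathbf a\mid\mathbf x)$. Indeed, the mass that uses the second rule at query $x'$ is
$$P_b(\mathbf a\mid\mathbf x)-\sum_{a'}m(\mathbf aa'\mid\mathbf xx'),$$
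which is exactly that rule's normalizing constant. The answers therefore have the correct law.

For a deterministic algorithm, the probability of reading $b$ within the first $q$ queries equals the advantage of those queries. It is thus at most $1/q$. This is at most $\mathbb E[\#]/q$ if the algorithm makes any query at all. The probability of reading later is at most $\Pr[\#>q]\le\mathbb E[\#]/q$. Adding the two bounds and averaging over the algorithm's randomness proves the claim.

**Step 2: leaks multiply.** Take an $\alpha$-leaky outer pair. Below each leaf $v$, attach an independent copy of an $\alpha'$-leaky inner pair whose type is the label of $v$. We show that the resulting pair is $\alpha\alpha'$-leaky.

Run an independent inner simulator for each $v$. When one of them reads its type, obtain that label from the outer simulator. The answers have the correct law: first replace the outer simulator by the true outer labelling, and then, given the labels, replace each inner simulator by its true labelling.

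Stop the experiment when $b$ is read, and let $\#_v$ count the queries sent to copy $v$. The outer simulator receives one query for each inner simulator that reads its type. Until copy $v$ reads, the rest of the experiment is a randomized algorithm that queries it with independent randomness. Hence
$$\Pr[b\text{ is read}]\le\alpha\sum_v\Pr[\text{copy }v\text{ reads}]\le\alpha\alpha'\sum_v\mathbb E[\#_v]=\alpha\alpha'\,\mathbb E[\#].$$

**Step 3: conclusion.** A single bit is $1$-leaky. By Steps 1 and 2, the final labels of $\pi_{n,0}$ and $\pi_{n,1}$ form a $(2/q)^n$-leaky pair.

Each call of an evaluator reveals at most one final label, and all other answers are known in advance. Two simulated runs with the same randomness agree unless $b$ is read. An evaluator with $N$ calls therefore has advantage at most $N(2/q)^n$.

Take $n=\lceil\log(1/(2\eta))/\ell\rceil-1$. By (2), the values of the two policies differ by more than $2\eta$, so a correct evaluator has advantage at least $1/3$. Thus $3N\ge(q/2)^n$. ∎

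## C The Cost of Robust Evaluation

We first record two elementary bounds in the model of Section 5:
$$N\ge\max\{2,H/2\},\qquad N\gtrsim\eta^{-2}. \tag{10}$$
For the first, let the agent play $0$ for $\lfloor H/2\rfloor$ steps and then play $b$ forever. The two values differ by at least $1/2$, and seeing $b$ takes $\lfloor H/2\rfloor+1$ calls. The second is the usual lower bound for estimating the bias of a coin, applied to memoryless randomized policies. Since $N\ge2$, additive constants in lower bounds on $\log N$ can be absorbed.

### C.1 Proof of Theorem 1

**Upper bound.** If $\Lambda\le1/64$, apply Theorem 3 with $\delta=1$, noting that $j\gtrsim\log(2/\Lambda)$. Otherwise, apply Theorem 4.

For the lower bound, fix $k=12$ and a sufficiently large universal constant $\Lambda_0$.

**Lower bound for $\Lambda>\Lambda_0$.** Let $L=\lceil C_1\rho^{-2}\log\Lambda\rceil$. By Lemmas 1(b) and 2(c), a universal $C_1\ge16$ gives each of the three blocks gap at least $1-1/\Lambda$, provided $d$ is large in the case of CODE. Since $\log(1/\gamma)\le2/H$, Lemma 3 applies with $\ell\lesssim\log\Lambda/\Lambda$.

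One of $d$, $\Lambda$ and $\rho^{-2}$ is at least $(dH)^{1/3}$, because their product is $dH$. Use CODE, NEEDLE or MOMENT, respectively. Lemma 2 gives $q\gtrsim(dH)^{1/6}$.

As $H\ge\Lambda>\Lambda_0$, we have $\log(q/2)\gtrsim\log(dH)$ and $\ell\le\frac12\log2\le\frac12\log(1/(2\eta))$. Lemma 3 now gives
$$\log N\gtrsim\frac{\Lambda}{\log\Lambda}\,\log(dH)\log(1/\eta).$$

**Lower bound for $\Lambda\le\Lambda_0$.** If $dH$ is bounded by a universal constant, then so is $\kappa^*$, and (10) suffices. Otherwise, let $L=\lfloor\min\{H,\rho^{-2}\}\rfloor$ and $\Lambda'=\min\{1,\Lambda\}$. Then
$$L\gtrsim H,\qquad \Lambda'/2\le\lambda^2\le1,\qquad \gamma^{L+1}\ge1/8 .$$

Use MOMENT if $d\le H$, and CODE otherwise. By Lemmas 1(a) and 2, $\log(q/2)$ is of order $\log(dH)$, and Lemma 3 applies with
$$\ell=\tfrac12\log(1/\Lambda')+O(1).$$

It remains to absorb the term $-1$ in Lemma 3. If $d\le H$, then $\log(q/2)\lesssim\log H\lesssim\log N$ by (10). If $\eta\le c_0\Lambda'$ with $c_0$ small enough, then $\log(1/(2\eta))\ge2\ell$. In both cases,
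$$\log N\gtrsim\frac{\log(dH)}{\log(2/\Lambda')}\,\log(1/\eta).$$
Combining these bounds with (10) proves the theorem. ∎

### C.2 Proof of Theorem 2

For the upper limit, apply Theorem 3 with $\delta=1/j$. As $\Lambda\to0$, we have $j=\frac12\log_2(1/\Lambda)-O(1)\to\infty$. For fixed $d$, the exponent is at most
$$\max\{2,\ (\log_2H)/j\}+o(1).$$

The lower limit is at least $2$ by (10), which suffices when $H\le1/\Lambda$. Suppose $H>1/\Lambda$. Fix $k\ge12$ and use MOMENT($k$) with $L=\lfloor H\rfloor$. Lemmas 1(a), 2(a) and 3 give
$$\liminf_{\eta\to0}\frac{\log N}{\log(1/\eta)}\ \ge\ \frac{(1-6/k)\log H-O(1)}{\frac12\log(1/\Lambda)+O_k(1)}=\Big(1-\frac6k-o(1)\Big)\frac{2\log H}{\log(1/\Lambda)} .$$
The term $o(1)$ tends to zero as $\Lambda\to0$, uniformly over $H>1/\Lambda$. Since $k$ is arbitrary, the theorem follows. ∎
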